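# HOW MUCH CAN FIXED MATRIX COEFFICIENTS SAVE? THE SHARP DEPTH EXPONENT ON A DYADIC GAUSSIAN LIBRARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar coefficient schedule shared by several task distributions pays for not knowing which one it faces. We determine how much of this cost fixed matrix coefficients remove on one rotation-invariant library: a well-conditioned Gaussian Hessian multiplied by an unknown scale in $\{1,2,4,\dots,2^L\}$. We let the dimension tend to infinity, keep the coefficients bounded uniformly in the dimension, and measure depth in Hessian–vector products. For small $\varepsilon$, scalar schedules need depth $\Theta(2^{L/2}\ln(1/\varepsilon))$ to reach root-mean-square relative residual $\varepsilon$. With matrix coefficients, the optimal depth is
$$\exp\big((\beta_\star+o(1))L^{2/3}\big)\ln(1/\varepsilon),\qquad \beta_\star=\big(\tfrac92\ln2\big)^{1/3}\approx1.461,$$
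as $L\to\infty$, uniformly in $\varepsilon\le1/2$. Diagonal coefficients attain this depth, and the lower bound covers dense coefficients with unlimited memory. Its main ingredient is a one-sided curvature bound for the log-determinant of a pencil in a free semicircular element. At suitable depths, diagonal coefficients remove asymptotically the whole information price of this library, although every operation is linear and fixed in advance.

## 1 INTRODUCTION

A solver with fixed coefficients cannot branch on its task. If the tasks also have no preferred directions, it is natural to give every coordinate the same coefficients. We show that this choice can be very expensive, and we find the limit of what other choices achieve.

Anonymous (2026) studies shared scalar schedules on positive-definite quadratics. Each task distribution is summarized by a spectral law, and each schedule by a residual polynomial, its *program*. The excess risk of the best shared program over the law-specific optima is the *information price*. That paper notes that matrix-valued weights introduce a class-change term of either sign. It compares the two classes experimentally but does not compute the matrix optimum.

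Can a fixed linear computation use information that no scalar program can use? Let $X$ be a large Gaussian symmetric matrix with limiting spectrum $[-2,2]$, and consider
$$A=c\,(I+X/4),\qquad c\in\{1,2\}. \tag{1}$$
The limiting spectra $[\frac12,\frac32]$ and $[1,3]$ overlap. No polynomial in $A$ is therefore close to $0$ in the first regime and close to $I$ in the second.

Now split the coordinates into 100 equal blocks with projections $E_i$, and put $S=\sum_iE_iAE_i$. Applying $S$ takes 100 products with $A$ and fixed diagonal coefficients. Its limiting spectra are $[0.95,1.05]$ and $[1.9,2.1]$, so $S-I$ is close to $0$ in one regime and to $I$ in the other. It acts as a regime label that can multiply a vector. More blocks give a more accurate label but consume more depth. We find the best tradeoff when there are many scales.

**Contributions.** For the scales $c=1,2,\dots,2^L$ in (1), we determine the optimal depth of matrix-valued schedules, including the leading constant in its exponent (Theorem 1). It is subpolynomial in the library's overall condition number $\kappa=3\cdot2^L$, whereas scalar depth is of order $\sqrt\kappa$ (Proposition 1). Block coordinate descent with predetermined stepsizes already achieves the exponent $L^{2/3}$, with a larger constant (Theorem 2). The lower bound follows from a curvature inequality that limits how finely any depth-$K$ schedule can resolve scale (Theorem 3). As consequences, the class-change term can cancel the information price asymptotically, and the spectral law does not determine matrix-valued depth (Section 4).

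**Scope.** Dimension tends to infinity before $L$ does. Coefficients may be arbitrarily large and may depend on the dimension, provided that they stay bounded as it grows. The discreteness of the scales is essential (Section 5).

**Related work.** The closest lower bounds for fixed matrix coefficients are of order $\sqrt\kappa$. Arjevani and Shamir (2016) prove one for oblivious first-order methods, and Gatmiry et al. (2024) prove one for restricted attention. Both vary a scale continuously, which reduces the problem to a scalar polynomial. Our spectra also fill an interval of ratio $\kappa$, but Theorem 1 shows that the $\sqrt\kappa$ conclusion fails for this library. Lower bounds for general matrix–vector algorithms (Dereziński et al., 2026; Shamir, 2026) do not capture the remaining cost, because each of our tasks is well conditioned and easy for an adaptive method.

Pedregosa and Scieur (2020) optimize scalar iterations for a known law. Ahn et al. (2023) connect linear attention with preconditioned gradient descent, and Ott (2026) gives analytic and empirical evidence that skew-symmetric preconditioner components can help. Repairing a large step by many smaller steps is a known device for separated spectral clusters (Kelner et al., 2022). Our spectra have no gaps, so the construction first creates the clusters and pays for their width.

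The lower bound uses the determinant of Fuglede and Kadison (1952), the spectral measure of Brown (1986), and linearization in the manner of Haagerup and Thorbjørnsen (2005). Mai and Speicher (2024) compute the determinant of centered matrix-valued semicircular elements, and Kargin (2026) gives a variational formula for those with a matrix mean. We need a second-derivative bound that is uniform over means in an arbitrary tracial algebra. Its proof balances the Dyson equation by an imaginary part, an idea familiar from Ajanki et al. (2019).

## 2 PROBLEM SETUP

### 2.1 Tasks and Schedules

Let $X_d$ be a real symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal. The variances are $2/d$ on the diagonal and $1/d$ elsewhere. We condition on $\|X_d\|\le3$, an event whose probability tends to one, and set $B_d=I+X_d/4$. Its spectrum lies in $[\frac14,\frac74]$.

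Fix $L\ge1$. A task in *regime* $j\in\{0,\dots,L\}$ is a system $Aw=g$ with $A=2^jB_d$. The initial residual $r_0=Aw_0-g$ is uniform on the unit sphere and independent of $A$. Every regime is rotation-invariant. Its limiting spectral law $\nu_j$ is the semicircle law on $2^j[\frac12,\frac32]$.

A *matrix schedule* of depth $K$ computes
$$y_0=r_0,\qquad v_t=\sum_{s<t}P_{ts}y_s,\qquad y_t=Av_t\quad(1\le t\le K), \tag{2}$$
and returns $w_0-v_K$. The $P_{ts}=P_{ts}(d)$ are deterministic real $d\times d$ matrices, common to all regimes, with $\sup_d\|P_{ts}(d)\|<\infty$. The final residual is $r_0-y_K=:p(A)r_0$, and the risk is
$$R_j(p)=\limsup_{d\to\infty}\mathbb E\|p(2^jB_d)r_0\|^2=\limsup_{d\to\infty}\frac1d\,\mathbb E\|p(2^jB_d)\|_F^2. \tag{3}$$

A schedule is *diagonal* if every $P_{ts}$ is diagonal. It is *scalar* if every $P_{ts}$ is a multiple of $I$ that does not depend on $d$. Scalar schedules produce exactly the class $\mathcal A_K=\{p:\deg p\le K,\ p(0)=1\}$ of Anonymous (2026), with $R_j(p)=\int p^2d\nu_j$.

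Let $D_{\rm mat}(L,\varepsilon)$, $D_{\rm diag}(L,\varepsilon)$ and $D_{\rm scal}(L,\varepsilon)$ be the least depths at which the three classes achieve $\max_jR_j\le\varepsilon^2$. Constants denoted by $C$ may change from line to line.

### 2.2 The Scalar Baseline

If the regime is known, gradient descent with stepsize $2^{-j}$ has risk at most $4^{-K}$. A shared scalar program must instead handle the union of all the spectra.

**Proposition 1 (Scalar depth).** *There is an absolute constant $C$ and, for each $L$, a probability vector $(\omega_0,\dots,\omega_L)$ such that*
$$\sum_j\omega_jR_j(p)\ge C^{-1}\exp(-CK2^{-L/2})\qquad\text{for all }p\in\mathcal A_K. \tag{4}$$
*For $\varepsilon$ below an absolute constant, $D_{\rm scal}(L,\varepsilon)=\Theta(2^{L/2}\ln(1/\varepsilon))$.*

This is an average-case form of the classical Chebyshev bound. Appendix A.1 includes a proof for our laws.

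## 3 DEPTH OF MATRIX-VALUED PROGRAMS

How much of the factor $2^{L/2}$ survives when the coefficients are matrices? The answer is smaller than every positive power of $\kappa$ and larger than every power of $\ln\kappa$.

**Theorem 1 (Sharp depth exponent).** *In the model of Section 2.1, let $\beta_\star=(\frac92\ln2)^{1/3}$. The following hold for all $L\ge1$ and $0<\varepsilon\le1/2$, with $C_\beta$ depending only on $\beta$.*

(a) Diagonal construction. *For every $\beta>\beta_\star$,*
$$D_{\rm mat}(L,\varepsilon)\le D_{\rm diag}(L,\varepsilon)\le C_\beta\,e^{\beta L^{2/3}}\ln(1/\varepsilon).$$

(b) Lower bound. *For every $0<\beta<\beta_\star$,*
$$D_{\rm mat}(L,\varepsilon)\ge C_\beta^{-1}e^{\beta L^{2/3}}\ln(1/\varepsilon).$$

### 3.1 Block Filters

Let $S_n(A)$ be the block-diagonal part of $A$ for $n$ equal coordinate blocks. It costs $n$ products to apply. In regime $j$, its spectrum lies within relative distance $n^{-1/2}$ of $2^j$. Thus $I-2^{-j}S_n(A)$ nearly annihilates regime $j$, but it amplifies regime $j+h$ by about $2^h$. Factors for larger scales must be repeated more often to undo this amplification, so they can afford fewer blocks.

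The following informal calculation explains the constant. Suppose that scale $j$ uses $e^{y(L-j)}$ blocks and that each scale receives the same number of products. One factor reduces the log-norm by $y/2$. The amplification it must undo is approximately
$$\ln2\sum_{h\ge1}he^{-hy'}\approx\frac{\ln2}{(y')^2}.$$
Balancing the two gives $y(y')^2=2\ln2$, which is solved by $y(x)=\beta_\star x^{2/3}$. Appendix B.2 turns this calculation into a schedule.

These filters use a few auxiliary vectors. The exponent $2/3$ is also attainable without them.

**Theorem 2 (Predetermined block coordinate descent).** *For all $L\ge1$ and $0<\varepsilon\le1/2$, there is an iteration*
$$w_{t+1}=w_t-\eta_tE_{i_t}(Aw_t-g)$$
*with predetermined stepsizes $\eta_t>0$ and coordinate projections $E_{i_t}$ that achieves $\max_jR_j\le\varepsilon^2$ in at most $Ce^{30L^{2/3}}\ln(1/\varepsilon)$ steps. The constant $C$ is absolute.*

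Each block step is charged as a full product with $A$.

### 3.2 A Limit on Scale Resolution

Could a more elaborate schedule obtain a much narrower cluster from the same number of products? We rule this out by studying the determinant of the residual operator.

As $d\to\infty$ along a subsequence, the coefficients become elements of a von Neumann algebra $\mathcal B$ with a tracial state $\varphi$. The Gaussian matrix becomes a standard semicircular element $x$ free from $\mathcal B$. For an operator matrix $T$, write $\operatorname{Tr}T=\sum_i\varphi(T_{ii})$.

**Theorem 3 (Curvature of the log-determinant).** *In a tracial von Neumann algebra, let $x$ be a standard semicircular element free from a unital von Neumann subalgebra $\mathcal B$. Let $Y\in M_K(\mathcal B)$, $h=h^*\in\mathcal B$ and $\theta>0$. For real $t$, put*
$$T_t=Y+I_K\otimes(x+th),\qquad \Phi(t)=\tfrac12\operatorname{Tr}\ln(T_t^*T_t+\theta^2).$$
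*Then*
$$|\Phi'(t)|\le K\|h\|,\qquad \Phi''(t)\le3K\|h\|^2. \tag{5}$$

Neither bound depends on $Y$ or $\theta$. After linearization, the log-determinant of a depth-$K$ residual operator at scale $c$ is a logarithmic potential $u(c)$ of mass at most $K$. Small risk makes $u(2^j)$ negative. By (5), the average of $u$ over a window of relative width $\delta$ around $2^j$ exceeds $u(2^j)$ by at most $CK\delta^2$. This is the same square-root relation between cost and width that the block filters achieve. A weighted sum over the windows proves Theorem 1(b) (Appendix D).

## 4 CONSEQUENCES FOR THE INFORMATION PRICE

### 4.1 The Class-Change Term

The laws $\nu_j$ are dilations of one another, so they have the same oracle risk $R_K^\star=\min_{p\in\mathcal A_K}R_j(p)$. For an offset $\tau>0$, the criterion of Anonymous (2026) on this library is
$$F(p)=\max_j\frac{R_j(p)+\tau}{R_K^\star+\tau}.$$
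Including mixtures of the regimes does not change this maximum, since oracle risk is concave in the law. Let $V_\tau$, $V_\tau^{\rm diag}$ and $V_\tau^{\rm mat}$ be the infima of $F$ over the three classes at depth $K$. The information price is $V_\tau-1$.

**Corollary 1 (Cancellation of the price).** *Fix $\tau>0$ and $\beta>\beta_\star$, and let $K=\lceil e^{\beta L^{2/3}}\rceil$. As $L\to\infty$,*
$$V_\tau\to1+1/\tau,\qquad V_\tau^{\rm diag}\to1,\qquad V_\tau^{\rm mat}\to1.$$

At this depth, the best scalar program has asymptotically the same worst-case value as returning $w_0$. A diagonal schedule has asymptotically the same value as a solver that is told the regime.

### 4.2 Equal Laws, Unequal Depths

For scalar schedules, the spectral law determines the risk of every program. Matrix schedules are also sensitive to how that law is divided among tasks.

**Corollary 2 (The spectral law does not determine depth).** *Let $\bar\nu=\sum_j\omega_j\nu_j$, with the weights of Proposition 1. Consider two rotation-invariant populations with limiting spectral law $\bar\nu$:*

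1. *$A=2^jB_d$, with $j$ drawn from $\omega$;*
2. *$A=\lambda I$, with $\lambda$ drawn from $\bar\nu$.*

*Let $\varepsilon$ be below an absolute constant and let $\beta>\beta_\star$. On the first population, a diagonal schedule of depth at most $C_\beta e^{\beta L^{2/3}}\ln(1/\varepsilon)$ has mean risk at most $\varepsilon^2$. On the second, every matrix schedule with that risk has depth $\Omega(2^{L/2}\ln(1/\varepsilon))$.*

The two populations have the same limiting moments of every order. They therefore lie on the same fiber of Anonymous (2026) at every depth.

## 5 DISCUSSION

On this library, the information price of scalar schedules is largely a consequence of using scalar coefficients. Rotation invariance does not justify that restriction. Some cost of sharing remains for every schedule in our model, and Theorem 1 identifies it to leading order in the exponent. At that precision, dense matrices offer nothing beyond diagonal ones.

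The improvement disappears if every $c\in[1,2^L]$ is allowed. The function $c\mapsto d^{-1}\mathbb E\operatorname{tr}p(cB_d)$ belongs to $\mathcal A_K$, and its square is at most the risk at scale $c$. The Chebyshev bound then applies, as in Arjevani and Shamir (2016) and Gatmiry et al. (2024).

Our lower bound uses the Gaussian ensemble and the limit $d\to\infty$ with bounded coefficients. It gives no explicit dimension threshold and does not cover coefficients that grow with $d$. Removing these restrictions remains open.

## REFERENCES

Kwangjun Ahn, Xiang Cheng, Hadi Daneshmand, and Suvrit Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. In *NeurIPS*, 2023.

Oskari Ajanki, László Erdős, and Torben Krüger. Stability of the matrix Dyson equation and random matrices with correlations. *Probability Theory and Related Fields*, 173:293–373, 2019.

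Greg Anderson, Alice Guionnet, and Ofer Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

Anonymous. Which task differences matter? The geometry of optimal shared iteration. Submission to ICLR 2027, 2026.

Yossi Arjevani and Ohad Shamir. On the iteration complexity of oblivious first-order optimization algorithms. In *ICML*, 2016. arXiv:1605.03529.

Lawrence G. Brown. Lidskii's theorem in the type II case. In *Geometric Methods in Operator Algebras*, pages 1–35. Longman, 1986.

Michał Dereziński, Ethan N. Epperly, and Raphael A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

Bent Fuglede and Richard V. Kadison. Determinant theory in finite factors. *Annals of Mathematics*, 55:520–530, 1952.

Khashayar Gatmiry, Nikunj Saunshi, Sashank J. Reddi, Stefanie Jegelka, and Sanjiv Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

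Uffe Haagerup and Steen Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162:711–775, 2005.

Vladislav Kargin. Fuglede–Kadison determinants of shifted matrix semicircles. arXiv:2610.15180, 2026.

Jonathan Kelner, Annie Marsden, Vatsal Sharan, Aaron Sidford, Gregory Valiant, and Honglin Yuan. Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In *COLT*, 2022.

Tobias Mai and Roland Speicher. Fuglede–Kadison determinants of matrix-valued semicircular elements and capacity estimates. arXiv:2406.15922, 2024.

James A. Mingo and Roland Speicher. *Free Probability and Random Matrices*. Springer, 2017.

Josef Ott. Context collapse: In-context learning and model collapse. arXiv:2601.00923, 2026.

Fabian Pedregosa and Damien Scieur. Acceleration through spectral density estimation. In *ICML*, 2020.

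Thomas Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Ohad Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

## A PROOFS: SCALAR BASELINE AND COROLLARIES

| Main result | Proof location |
|---|---|
| Proposition 1 and Corollaries 1–2 | Appendix A |
| Theorem 1(a) and Theorem 2 | Appendix B |
| Theorem 3 | Appendix C |
| Theorem 1(b) | Appendix D |

### A.1 Proof of Proposition 1

The intervals $I_j=2^j[\frac23,\frac43]$ tile $[a,b]=[\frac23,\frac43 2^L]$. On $I_j$, the density of $\nu_j$ is at least $C^{-1}2^{-j}$. The harmonic measure of $[a,b]$ seen from zero, and the value at zero of the Green function with pole at infinity, are
$$d\omega=\frac{\sqrt{ab}\,d\lambda}{\pi\lambda\sqrt{(\lambda-a)(b-\lambda)}},\qquad \gamma=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\le C2^{-L/2}.$$
Subtracting $K$ times the Green function from $\ln|p|$ gives a subharmonic function outside $[a,b]$ that is bounded above. Hence $0=\ln|p(0)|\le K\gamma+\int\ln|p|\,d\omega$ (Ransford, 1995).

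Put $\omega_j=\omega(I_j)$. After rescaling $I_j$ to $[\frac23,\frac43]$, the conditional density of $\omega$ is at most $C[(y-\frac23)(\frac43-y)]^{-1/2}$, uniformly in $j$ and $L$. This function is in $L^{4/3}$, so Hölder's inequality gives
$$\int_{I_j}|p|^{1/2}d\omega\le C\omega_jR_j(p)^{1/4}.$$
Two applications of Jensen's inequality now yield
$$e^{-K\gamma/2}\le\int|p|^{1/2}d\omega\le C\Big(\sum_j\omega_jR_j(p)\Big)^{1/4}.$$
This proves (4) and the lower bound on depth. The Chebyshev polynomial for $[\frac12,\frac32 2^L]$ gives the upper bound. □

### A.2 Proof of Corollary 1

We have $R_K^\star\le4^{-K}\to0$. Theorem 1(a), applied with an exponent between $\beta_\star$ and $\beta$, gives diagonal schedules of depth $K$ with $\max_jR_j\to0$. Every schedule has $F\ge\tau/(R_K^\star+\tau)$. This proves the last two limits.

For the first limit, $p=1$ has risk one, so it suffices to consider $p\in\mathcal A_K$ with $\max_jR_j(p)\le1$. With $a,b$ as above, the density bound gives $\int_a^bp^2d\lambda\le Cb$.

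Let $m=\max_{[0,b]}|p|$. Markov's inequality gives $|p'|\le2K^2m/b$ on $[0,b]$. Thus $|p|\ge m/2$ on a subinterval of length $b/(4K^2)$. For large $L$, at least half of this subinterval lies in $[a,b]$, so $m\le CK$. Consequently $|p-1|\le CK^3/b\to0$ on the support of $\nu_0$. Hence $R_0(p)\ge1-o(1)$ uniformly over these $p$. □

### A.3 Proof of Corollary 2

The first claim follows from Theorem 1(a). For the second, $q_d(\lambda)=d^{-1}\operatorname{tr}p(\lambda I)$ belongs to $\mathcal A_K$. By Cauchy–Schwarz, $q_d(\lambda)^2\le d^{-1}\|p(\lambda I)\|_F^2$. Integrate against $\bar\nu$ and apply (4). □

## B PROOFS: DIAGONAL CONSTRUCTIONS

### B.1 Blocks and weights

Partition the coordinates into $n$ blocks whose sizes differ by at most one, and let $S_n(A)=\sum_{i=1}^nE_iAE_i$. Each diagonal block of the unconditioned Gaussian matrix is a Gaussian symmetric matrix of size about $d/n$. Its norm tends in probability to $2/\sqrt n$ (Anderson et al., 2010, Chapter 2). Hence, for each fixed $n$,
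$$\|S_n(B_d)-I\|\le n^{-1/2} \tag{B.1}$$
with probability tending to one.

Each construction below uses finitely many values of $n$, and $\|p(A)\|$ is bounded independently of $d$. Failure of (B.1) therefore contributes nothing to (3). We assume (B.1) throughout this appendix.

The same weights drive the construction and the lower bound.

**Lemma B.1 (Weight sums).** *Let $\beta>0$ and $f(z)=e^{\beta z^{2/3}}$. For fixed $\ell\in\mathbb R$ and $z_0\ge1$, both sums*
$$\sum_{h\ge1}(h+\ell)\frac{f(z)}{f(z+h)},\qquad \sum_{1\le h\le z-z_0}(h+\ell)\frac{f(z-h)}{f(z)}$$
*equal $\big(\frac{9}{4\beta^2}+o(1)\big)z^{2/3}$ as $z\to\infty$.*

*Proof.* Put $h=tz^{1/3}$ and divide by $z^{2/3}$. Each sum becomes a Riemann sum with mesh $z^{-1/3}$, whose integrand converges locally uniformly to $te^{-2\beta t/3}$. For $z\ge1$ and $h$ in the respective ranges,
$$(z+h)^{2/3}-z^{2/3}=\tfrac23\int_0^t(1+vz^{-2/3})^{-1/3}dv\ge(1+t)^{2/3}-1,$$
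$$z^{2/3}-(z-h)^{2/3}\ge2t/3.$$
These bounds control the tails uniformly. The limit is $\int_0^\infty te^{-2\beta t/3}dt=9/(4\beta^2)$. □

Given $\beta$, define
$$\alpha_j=f(L-j+z_0),\qquad 0\le j\le L. \tag{B.2}$$
We always take $z_0=z_0(\beta)$ large enough that
$$\alpha_j\ge16,\qquad 1\le\alpha_{j-1}/\alpha_j\le3/2. \tag{B.3}$$
Note that $e^{\beta L^{2/3}}\le\alpha_0\le C_\beta e^{\beta L^{2/3}}$.

### B.2 Proof of Theorem 1(a)

Fix $\beta>\beta_\star$ and choose an integer $s\ge1$ with $\beta^3>(1+1/s)\beta_\star^3$. By Lemma B.1, we can enlarge $z_0$ so that
$$(s+1)\ln2\sum_{h\ge1}(h+1)\frac{f(z)}{f(z+h)}\le\frac s2\ln f(z)\qquad\text{for all }z\ge z_0. \tag{B.4}$$
Let $n_j=\lceil\alpha_j\rceil$. For $0\le i\le L$, define the filter
$$F_i=\prod_{j=i+1}^L\big(I-2^{-j}S_{n_j}(A)\big)^{m_{ij}},\qquad m_{ij}=\lceil s\alpha_i/\alpha_j\rceil\le(s+1)\alpha_i/\alpha_j,$$
with the factors in any fixed order and $F_L=I$. The factors are symmetric, so $F_i^\top$ is the same product in reverse order.

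**Filter bounds.** Suppose that the true regime is $k$. By (B.1), the matrix $I-2^{-j}S_{n_j}(A)$ has

- spectrum in $[1-\frac32 2^{k-j},1]\subset[\frac14,1]$ if $j>k$;
- norm at most $\alpha_k^{-1/2}$ if $j=k$;
- norm at most $2^{k-j+1}$ if $j<k$.

Thus $\|F_i\|\le1$ for $i\ge k$. For $i=k$, (B.3) also gives
$$\sigma_{\min}(F_k)\ge\sigma:=\prod_{h\ge1}\big(1-\tfrac32 2^{-h}\big)^{(s+1)(3/2)^h}>0.$$
The product is positive because $\sum_h(3/4)^h<\infty$.

For $i<k$, the three bounds give
$$\ln\big(2^{k-i}\|F_i\|\big)\le\frac{\alpha_i}{\alpha_k}\Big[-\frac s2\ln\alpha_k+(s+1)\ln2\sum_{h=1}^{k-i}(h+1)\frac{\alpha_k}{\alpha_{k-h}}\Big].$$
Here the terms $h<k-i$ account for the factors with $j=k-h$, and the term $h=k-i$ absorbs $\ln2^{k-i}$. The bracket is nonpositive by (B.4) at $z=L-k+z_0$. Combining the cases,
$$2^{k-i}\|F_i\|^2\le1\qquad\text{for all }i,k. \tag{B.5}$$

**The iteration.** One sweep performs
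$$w\leftarrow w-2^{-i-1}F_i^\top F_i(Aw-g),\qquad i=0,\dots,L.$$
Step $i$ multiplies $A^{1/2}(w-A^{-1}g)$ by $I-M_i$, where
$$M_i=2^{-i-1}A^{1/2}F_i^\top F_iA^{1/2}.$$
Since $2^{k-2}I\preceq A\preceq2^{k+1}I$, (B.5) gives $0\preceq M_i\preceq I$ for every $i$. Moreover, $M_k\succeq(\sigma^2/8)I$. The condition number of $A$ is at most 7, so after $N$ sweeps the residual norm is at most $\sqrt7(1-\sigma^2/8)^N$. Hence $C_\beta\ln(1/\varepsilon)$ sweeps suffice.

All coefficients are diagonal. Step $i$ uses at most
$$1+2\sum_{j>i}m_{ij}n_j\le1+4(s+1)L\alpha_0$$
products with $A$. The total depth is at most $C_\beta L^2e^{\beta L^{2/3}}\ln(1/\varepsilon)$. Applying this bound with a slightly smaller exponent, still above $\beta_\star$, absorbs the factor $L^2$. □

### B.3 Proof of Theorem 2

Use $n=\lceil e^{14L^{2/3}}\rceil$ blocks. Put $\rho=L^{-1/3}$ and
$$q(\lambda)=\prod_{j=0}^L(1-2^{-j}\lambda)^{\lceil e^{\rho j}\rceil},\qquad \deg q\le2(L+1)e^{L^{2/3}}.$$
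We have $\sum_{h\ge1}(h+1)e^{-\rho h}\le(1-e^{-\rho})^{-2}\le4L^{2/3}$. If $|2^{-k}\lambda-1|\le n^{-1/2}$ for some $0\le k\le L$, the same factor bounds as above give
$$\ln|q(\lambda)|\le e^{\rho k}(-7+8\ln2)L^{2/3}\le-1.$$
By (B.1), every diagonal block $A_{ii}$ satisfies $\|q(A_{ii})\|\le1/2$ in every regime.

Visit the blocks cyclically. During a visit, take one block gradient step for each linear factor of $q$, with the corresponding stepsize $2^{-j}$. If the block residual at the start of visit $i$ is $g_i$, then it is $q(A_{ii})g_i$ at the end. The displacement is $d_i=A_{ii}^{-1}(q(A_{ii})-I)g_i$.

Write $c=2^k$ for the true scale and $\mathcal E=\frac12r^\top A^{-1}r$ for the objective gap at residual $r$. Then $\|d_i\|\le6\|g_i\|/c$, and the visit decreases $\mathcal E$ by
$$\tfrac12g_i^\top A_{ii}^{-1}\big(I-q(A_{ii})^2\big)g_i\ge\frac{3\|g_i\|^2}{16c}.$$

Let $r$ be the residual at the start of a sweep and put $\Gamma^2=\sum_i\|g_i\|^2$. The displacements have disjoint supports, so
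$$\|E_ir\|\le\|g_i\|+2c\Big\|\sum_{l<i}d_l\Big\|\le13\Gamma.$$
At the start of the sweep, therefore, $\mathcal E\le2\|r\|^2/c\le338n\Gamma^2/c$. The sweep decreases $\mathcal E$ by at least $3\Gamma^2/(16c)\ge\mathcal E/(2000n)$.

Thus $Cn\ln(1/\varepsilon)$ sweeps suffice, each with $n\deg q$ steps. Finally, $n^2\deg q\le CLe^{29L^{2/3}}\le Ce^{30L^{2/3}}$. □

## C PROOFS: CURVATURE OF THE LOG-DETERMINANT

### C.1 The Dyson equation

Write $\mathsf E=\mathrm{id}\otimes\varphi$ for the entrywise trace, which maps operator matrices to complex matrices. Put $\|Z\|_2^2=\operatorname{Tr}Z^*Z$ and $\operatorname{Im}Z=(Z-Z^*)/(2i)$.

We use the standard equation for operator-valued semicircular elements (Mingo and Speicher, 2017, Chapters 9–10). If $J\in M_n(\mathbb C)$ is Hermitian, then $J\otimes x$ is semicircular over $M_n(\mathcal B)$ with covariance $Z\mapsto J\mathsf E[Z]J$. Consequently, if $Z\in M_n(\mathcal B)$ has $\operatorname{Im}Z\succeq\theta I$, the trace-preserving conditional expectation $R$ of $(Z+J\otimes x)^{-1}$ onto $M_n(\mathcal B)$ satisfies
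$$R=(Z-JGJ)^{-1},\qquad G=\mathsf E[R],\qquad \operatorname{Im}G\preceq0. \tag{C.1}$$

### C.2 Proof of Theorem 3

Let $n=2K$ and identify $h$ with $I_n\otimes h$, which commutes with every complex matrix. Set
$$J=\begin{pmatrix}0&I_K\\I_K&0\end{pmatrix},\qquad \widehat Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad H_t=\widehat Y+tJh+J\otimes x.$$
Then $\Phi(t)=\frac14\operatorname{Tr}\ln(H_t^2+\theta^2)$. Apply (C.1) with $Z=\widehat Y+tJh+i\theta$. The resolvent, and hence $R$ and $G$, are smooth in $t$. We obtain
$$2\Phi'=\operatorname{Re}\operatorname{Tr}\big[(H_t+i\theta)^{-1}Jh\big]=\operatorname{Re}\operatorname{Tr}(RJh).$$

**Differentiation.** Put $N_0=RJ$ and $Q_0=-G'J\in M_n(\mathbb C)$. Differentiating (C.1) gives $R'J=-N_0(h+Q_0)N_0$. Therefore
$$Q_0=\mathsf E[N_0(h+Q_0)N_0],\qquad 2\Phi''=-\operatorname{Re}\operatorname{Tr}[N_0(h+Q_0)N_0h]. \tag{C.2}$$
From now on, $t$ is fixed.

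**Balancing.** The complex matrix $W=\operatorname{Im}(R^{-1})=\theta I-J(\operatorname{Im}G)J$ is positive definite. Since $R^*WR=-\operatorname{Im}R$,
$$\mathsf E[N_0^*WN_0]=-J(\operatorname{Im}G)J\preceq W.$$
Define $N=W^{1/2}N_0W^{-1/2}$ and $Q=W^{1/2}Q_0W^{-1/2}$. Because $W$ commutes with $h$, both identities in (C.2) hold for $N$ and $Q$. Also $\mathsf E[N^*N]\preceq I$, so
$$\|ND\|_2\le\|D\|_2\quad\text{for all }D\in M_n(\mathbb C),\qquad \|Nh\|_2\le\sqrt n\,\|h\|. \tag{C.3}$$
In particular, $2|\Phi'|\le|\operatorname{Tr}(Nh)|\le n\|h\|$. This is the first bound in (5).

**A stationary value.** On $M_n(\mathbb C)$, consider the complex quadratic polynomial
$$\mathcal Q(D)=\operatorname{Tr}D^2-\operatorname{Tr}\big[(N(D+h))^2\big].$$
The first identity in (C.2) says that $Q$ is a stationary point. It also gives $\operatorname{Tr}Q^2=\operatorname{Tr}[N(h+Q)NQ]$. Substituting this into $\mathcal Q(Q)$ shows that $2\Phi''=\operatorname{Re}\mathcal Q(Q)$.

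Write $Q=Q_1+iQ_2$ with $Q_1,Q_2$ Hermitian. Stationarity gives
$$\mathcal Q(iQ_2)-\mathcal Q(Q)=\|Q_1\|_2^2-\operatorname{Tr}[(NQ_1)^2].$$
The right side has nonnegative real part, by $|\operatorname{Tr}Z^2|\le\|Z\|_2^2$ and (C.3). With $U=NQ_2$ and $V=Nh$, it follows that
$$2\Phi''\le-\|Q_2\|_2^2+\operatorname{Re}\operatorname{Tr}U^2+2\operatorname{Im}\operatorname{Tr}(UV)-\operatorname{Re}\operatorname{Tr}V^2. \tag{C.4}$$

**Completing the square.** Let $e=\|U-U^*\|_2$. By (C.3), the first two terms of (C.4) sum to at most
$$-\|U\|_2^2+\operatorname{Re}\operatorname{Tr}U^2=-e^2/2.$$
The number $\operatorname{Tr}(U^*V)=\operatorname{Tr}(N^*N\,hQ_2)$ is real, because $N^*N$ and $hQ_2$ are self-adjoint. Hence
$$\operatorname{Im}\operatorname{Tr}(UV)=\operatorname{Im}\operatorname{Tr}[(U-U^*)V]\le e\|V\|_2.$$
Substituting into (C.4),
$$2\Phi''\le-\tfrac12e^2+2e\|V\|_2+\|V\|_2^2\le3\|V\|_2^2\le6K\|h\|^2.\qquad\square$$

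## D PROOFS: THE DEPTH LOWER BOUND

Fix a matrix schedule of depth $K$ with $\max_jR_j\le\varepsilon^2$. Constants $C$ without a subscript are absolute.

### D.1 The limiting determinant

Because the coefficients are uniformly bounded, a diagonal argument gives a subsequence of dimensions along which their joint $*$-moments converge. The limit is realized by elements of a tracial von Neumann algebra $(\mathcal B,\varphi)$.

Gaussian symmetric matrices are asymptotically free from bounded deterministic matrices that have a limiting joint distribution (Anderson et al., 2010, Section 5.4). That is, expected normalized traces of polynomials in $X_d$, the coefficients and their adjoints converge to the corresponding traces with a standard semicircular $x$ free from $\mathcal B$. Conditioning on $\|X_d\|\le3$ does not change these limits, since its probability tends to one and the normalized traces have bounded second moments. With $B=1+x/4$, we obtain
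$$\varphi\big(p(2^jB)^*p(2^jB)\big)\le\varepsilon^2,\qquad 0\le j\le L. \tag{D.1}$$

For an $m\times m$ operator matrix $T$, define the unnormalized Fuglede–Kadison determinant by
$$\ln\Delta(T)=\inf_{\theta>0}\tfrac12\operatorname{Tr}\ln(T^*T+\theta^2).$$
As an infimum of continuous functions, $\ln\Delta$ is upper semicontinuous in operator norm. We use two further standard facts (Fuglede and Kadison, 1952; Brown, 1986; Mingo and Speicher, 2017, Chapter 11).

1. $\Delta$ is multiplicative over products and direct sums. It equals one on block triangular matrices with identity diagonal.
2. There is a compactly supported positive measure $\mu_T$ on $\mathbb C$, of mass $m$, such that $\ln\Delta(T-\lambda)=\int\ln|\zeta-\lambda|\,d\mu_T(\zeta)$ for every $\lambda\in\mathbb C$.

Let $\Lambda=(P_{ts})_{1\le s<t\le K}$ be the strictly lower triangular coefficient matrix, and let $P$ be the column $(P_{t0})_{t=1}^K$. With $\mathbf A=I_K\otimes A$, recurrence (2) gives
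$$p(A)=1-e_K^\top(I-\mathbf A\Lambda)^{-1}\mathbf AP.$$
Take the two Schur complements of
$$\begin{pmatrix}I-\mathbf A\Lambda&\mathbf AP\\e_K^\top&1\end{pmatrix}.$$
Since $\Delta(I-\mathbf A\Lambda)=1$, they show that
$$\Delta(p(A))=\Delta(I-\mathbf AM_0),\qquad M_0=\Lambda+Pe_K^\top\in M_K(\mathcal B).$$
By (D.1) and Jensen's inequality, this determinant is at most $\varepsilon$ at each $A=2^jB$.

In a finite von Neumann algebra we can write $M_0=O|M_0|$ with $O$ unitary. The elements $O(|M_0|+\eta)$ are invertible for $\eta>0$ and tend to $M_0$ in norm as $\eta\downarrow0$. By upper semicontinuity, we can therefore choose an invertible $M\in M_K(\mathcal B)$ such that
$$u(c):=\ln\Delta\big(I-c(I_K\otimes B)M\big)$$
satisfies
$$u(2^j)\le-\tfrac12\ln(1/\varepsilon),\qquad 0\le j\le L. \tag{D.2}$$
We keep this $M$ for the rest of the proof. The second determinant fact gives a compactly supported positive measure $\mu$ with
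$$u(c)=\int\ln|1-c\zeta|\,d\mu(\zeta),\qquad \mu(\mathbb C)=K. \tag{D.3}$$

### D.2 Curvature in the scale

**Lemma D.1.** *For every $c>0$ and $|t|\le1/4$,*
$$\tfrac12\big[u(c(1+t))+u(c(1-t))\big]\le u(c)+CKt^2.$$

*Proof.* Let $x_1,x_2$ be standard semicircular elements such that $\mathcal B,x_1,x_2$ are free. For $s\in[\frac34,\frac54]$, put
$$h(s)=8s+\sqrt{4s^2-1}\,x_1.$$
Variances of free semicircular elements add. Hence $(h(s)+x_2)/8$ has the same joint distribution with $\mathcal B$ as $sB$. By multiplicativity,
$$u(cs)=\ln\Delta(M)+K\ln(c/8)+\ln\Delta\big(-8c^{-1}M^{-1}+I_K\otimes(h(s)+x_2)\big).$$
The first two terms are finite and independent of $s$. Let $\psi_\theta(s)$ be the $\theta$-regularization of the last term.

Apply Theorem 3 over the algebra generated by $\mathcal B$ and $x_1$, absorbing $h(s)$ into $Y$. By the chain rule,
$$\psi_\theta''(s)\le3K\|h'(s)\|^2+K\|h''(s)\|\le CK,$$
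since $4s^2-1\ge5/4$ and $\|x_1\|=2$. Thus $\frac12[\psi_\theta(1+t)+\psi_\theta(1-t)]\le\psi_\theta(1)+CKt^2$. Let $\theta\downarrow0$. □

### D.3 Proof of Theorem 1(b)

Fix $0<\beta<\beta_\star$. Take the weights (B.2)–(B.3) for this $\beta$, and put $\delta_j=\alpha_j^{-1/2}\le1/4$. Define
$$U_j(\zeta)=\frac1{2\delta_j}\int_{-\delta_j}^{\delta_j}\ln|1-2^j(1+t)\zeta|\,dt,\qquad \Psi=\sum_{j=0}^L\alpha_jU_j.$$
Average Lemma D.1 over $|t|\le\delta_j$ at $c=2^j$, and use (D.2)–(D.3). The integrals can be exchanged because the integrand is bounded above on the support of $\mu$. We get
$$\int U_j\,d\mu\le-\tfrac12\ln(1/\varepsilon)+CK\delta_j^2.$$
Multiplying by $\alpha_j$ and summing gives
$$\int\Psi\,d\mu\le-\tfrac12\alpha_0\ln(1/\varepsilon)+CK(L+1). \tag{D.4}$$

It remains to show that $\Psi\ge-C_\beta$ on $\mathbb C$, uniformly in $L$. We have $\Psi(0)=0$. For $\zeta\ne0$, choose an integer $k$ with $2^k|\zeta|\in[2^{-1/2},2^{1/2}]$. The inequality $|1-c\zeta|\ge\big|1-c|\zeta|\big|$ for $c>0$ gives, with an absolute constant $C_1>0$,
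$$U_j(\zeta)\ge\begin{cases}(j-k)\ln2-C_1,&j>k,\\ \ln\delta_j-C_1,&j=k,\\ -C_12^{j-k},&j<k.\end{cases} \tag{D.5}$$
In the first case, $2^j(1+t)|\zeta|\ge\frac34 2^{j-k-1/2}\ge\frac34\sqrt2>1$. In the third, $2^j(1+t)|\zeta|\le\frac54 2^{j-k+1/2}\le\frac5{4\sqrt2}<1$. The middle case uses the fact that the average of $\ln|t-t_0|$ over $[-\delta,\delta]$ is at least $\ln\delta-1$ for every real $t_0$.

**The case $0\le k\le L$.** By (B.3), the terms with $j<k$ contribute at least $-C_1\alpha_k\sum_{h\ge1}(3/4)^h=-3C_1\alpha_k$. With $z=L-k+z_0$, we obtain
$$\Psi(\zeta)\ge f(z)\Big[-\frac\beta2z^{2/3}-4C_1+\sum_{1\le h\le z-z_0}(h\ln2-C_1)\frac{f(z-h)}{f(z)}\Big]. \tag{D.6}$$
By Lemma B.1, the bracket equals
$$\Big(\frac{9\ln2}{4\beta^2}-\frac\beta2+o(1)\Big)z^{2/3}.$$
Its leading coefficient is positive because $\beta^3<\frac92\ln2$. The right side of (D.6) depends only on $\beta$ and the nonnegative integer $L-k$, and it is positive once that integer is large. It is therefore at least $-C_\beta$.

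**The case $k<0$.** Each bound in (D.5) is at least the corresponding bound for $k=0$. The preceding estimate applies.

**The case $k>L$.** The last line of (D.5) and (B.3) give $\Psi(\zeta)\ge-C\alpha_L=-Cf(z_0)$.

Thus $\int\Psi\,d\mu\ge-C_\beta K$. Combining this with (D.4),
$$K\ge\frac{e^{\beta L^{2/3}}\ln(1/\varepsilon)}{C_\beta\,(L+1)}.$$
Applying this bound with a slightly larger exponent, still below $\beta_\star$, absorbs the factor $L+1$. □
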